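# Multi-domain Causal Structure Learning without Common Units

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing regression coefficients and noise variances across domains presupposes that each variable is measured in the same unit everywhere. We ask what can be learned when every domain has its own unknown units, so that only correlation matrices are available. We view the parameters of a linear system as the edges of its skeleton extended by one vertex, and we allow any pattern of generic changes in the coefficients and variances. For two domains, the principle of minimal changes remains valid, and the loss has an exact description: an unchanged parameter counts as changed unless it lies on a cycle of unchanged parameters. For any number of domains, we determine which Markov equivalent graphs explain the data with the true pattern of changes. Three domains can identify a graph even when no two of them orient an edge. Finally, unknown units make the search NP-hard, already when the skeleton is a single cycle.

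## 1 Introduction

Suppose two laboratories measure dependent variables $X$ and $Y$. They find the same coefficient when regressing $Y$ on $X$, and different coefficients in the other direction. This is evidence that $X$ causes $Y$. What is left of the evidence if their instruments were never calibrated against each other?

Invariance across domains is a standard tool for orienting edges. Residual distributions are compared in [PBM16], regression coefficients in [GSKZ17], and both coefficients and variances in [WSBU18]. Ghassami, Kiyavash, Huang and Zhang [GKHZ18] unified these ideas in the Minimal Changes (MC) method, which selects an order in which the fewest scalar parameters change. Equivalence classes are known for changes of whole mechanisms [YKU18] and of noise distributions [GTHB22]. Sparse mechanism shifts are treated in [PKS22], and nonlinear systems with two auxiliary domains in [ML26]. All of these results rely on common units, since a rescaling can alter every parameter and every mechanism.

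Non-Gaussian methods [SHHK06] are unaffected by units, but give no direction when the noises are Gaussian. The closest setting we know is binary independent component analysis [HBH22], where a fixed mixing matrix is fitted to correlation matrices with a free scaling in each domain. Here, any of the coefficients and variances may change, and we are not told which ones do.

We find exactly what is lost. Two ideas are borrowed: the balance criterion for gain graphs [Zas89], and Chickering's choice of a covered edge [Chi95]. The main new step is to let all edges but one become weak. In that limit the standardized coefficients of any competing graph factor explicitly, so a global comparison of two graphs reduces to a single edge reversal.

Section 2 explains the idea on small systems. Section 3 treats networks, with any number of domains in Subsection 3.1 and two domains in Subsection 3.2. Computation and examples follow in Subsections 3.3 and 3.4. Proofs are in the appendices.

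## 2 Causal Relations among Two and Three Variables

Let $X=N_X$ and $Y=B_{XY}X+N_Y$, with noise standard deviations $\sigma_X,\sigma_Y$ and correlation $\rho$. Without units, all that can be observed is

$$b=B_{XY}\,\sigma_X/\sigma_Y=\rho/\sqrt{1-\rho^2}.$$

The reverse regression gives the same number, and any one of the three parameters can account for the changes in $|b|$. Counting changes therefore says nothing about the direction.

Now add a common effect $Z$. The ratio of the indirect to the direct effect,

$$\eta=B_{XY}B_{YZ}/B_{XZ},\tag{1}$$

has no unit, because it is a product around a cycle. If only the noise variances change, then $\eta$ is invariant in the causal order and, as we shall see, generically in no other order. A downstream variable thus orients the edge between $X$ and $Y$.

The quantity $b$ is also a product around a cycle, once $\sigma_X$ and $\sigma_Y$ are drawn as edges from an extra vertex. This suggests the general construction.

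## 3 Causal Discovery in Networks

Let $G$ be a directed acyclic graph (DAG) on $p$ variables, and let $E$ be the edge set of its skeleton. In domain $a\in\{1,\dots,d\}$,

$$X=(B^{(a)})^\top X+N^{(a)},$$

where $B^{(a)}$ is supported on $G$ and the noises are independent, with standard deviations $\sigma_v^{(a)}$. We observe each covariance matrix $\Sigma^{(a)}$ only as $D_a\Sigma^{(a)}D_a$, for an unknown invertible diagonal matrix $D_a$.

The *cone* is the skeleton together with a new vertex $0$ and an edge $0\to v$ for each variable $v$. The edge $0v$ carries the parameter $\sigma_v$, and an edge of $E$ carries its coefficient. A *pattern* $\Pi$ assigns a partition of the domains to each edge of the cone. Values *follow* $\Pi$ if they are constant on its blocks. The true pattern $\Pi^*$ groups the domains in which each true parameter takes the same value.

**Assumption 1.** *The true values, one for each block of each edge, are algebraically independent over $\mathbb Q$.*

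This holds almost surely if the values have a joint density, and we assume it unless stated otherwise. It implies faithfulness, so one correlation matrix determines the Markov equivalence class of $G$. Nothing is assumed about the $D_a$.

Throughout, $H$ is a DAG in this class, so it has the same skeleton and v-structures as $G$ [VP90]. Its parameters $B^H,\sigma^H$ are obtained by regressing each variable on its parents in $H$. They sit on the edges of the same cone.

### 3.1 Invariants across Domains

The *standardized coefficient* of an edge $u\to v$ of $H$ is

$$b^H_{uv}=B^H_{uv}\,\sigma^H_u/\sigma^H_v .$$

Its absolute value does not depend on the units. We index these coefficients by undirected edges. For $\lambda\in\mathbb Z^{E\times d}$, with rows $\lambda_e$, write $b^\lambda=\prod_{e,a}(b_e^{(a)})^{\lambda_{e,a}}$. The *observed invariants* of $H$ form the lattice

$$\Lambda_H=\{\lambda:\ |b^H|^\lambda=1\}.$$

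Extend $\lambda$ to the cone by setting

$$\lambda_{0v}=\sum_{v\to w}\lambda_{vw}-\sum_{u\to v}\lambda_{uv},$$

with sums over the edges of $H$. Each column is then a circulation, and its entries are the exponents of the parameters in $(b^H)^\lambda$. Let $\Lambda(H,\Pi)$ be the set of $\lambda$ for which each row of the extension sums to zero on every block of its partition.

**Lemma 1.** *There are units in which the absolute parameters of $H$ follow $\Pi$ if and only if $\Lambda(H,\Pi)\subseteq\Lambda_H$. This requires only that the coefficients be nonzero. Under Assumption 1, $\Lambda_G=\Lambda(G,\Pi^*)$.*

Put $\Lambda=\Lambda_G$. For a monomial $w$ in the standardized coefficients, call domains $a,a'$ equivalent if the exponent of $w^{(a)}/w^{(a')}$ lies in $\Lambda$. A vector in $\mathbb Z^d$ *cancels on $w$* if it sums to zero on each equivalence class.

An edge $i\to j$ is *covered* if $Pa(j)=P\cup\{i\}$, where $P=Pa(i)$. For such an edge, and for $k$ adjacent to both $i$ and $j$, define

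$$t=b_{ij},\qquad x_k=t\,b_{kj}/b_{ki},\qquad y_k=t\,b_{ki}/b_{kj}.$$

**Definition 1** (Admissible Edge). *A covered edge $i\to j$ of a DAG in the class is admissible if every $\lambda\in\Lambda$ satisfies the following.*

*(A1) For each $k\in P$, the row $\lambda_{ki}$ cancels on $x_k$ and the row $\lambda_{kj}$ cancels on $y_k$.*

*(A2) The following vector cancels on $t$:*

$$n(\lambda)=\sum_{l\in Ch(j)}\lambda_{jl}-\sum_{l\in Ch(i)\setminus\{j\}}\lambda_{il}-\sum_{k\in P}(\lambda_{ki}+\lambda_{kj}).$$

These conditions are linear, so they can be checked on a basis of $\Lambda$.

**Theorem 1.** *For any number of domains and any true pattern:*

*(a) $\Lambda_H\subseteq\Lambda$.*

*(b) Equality holds if and only if $H$ is obtained from $G$ by successively reversing admissible edges. The sequence can be chosen to reverse only the edges on which $G$ and $H$ differ.*

*(c) There are units in which the absolute parameters of $H$ follow $\Pi^*$ if and only if $\Lambda_H=\Lambda$ and $\Lambda$ is preserved by simultaneously negating the rows of those edges.*

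Thus a wrong orientation can destroy invariants, but it cannot create one.

### 3.2 Minimal Changes without Units

Let $d=2$. For an order $\pi$, regress each variable on its predecessors. As in [GKHZ18], let $Q_\pi$ count the absolute coefficients and residual variances that differ between the domains in the true units.

Define $Q^\circ_\pi$ as the minimum of this count over all rescalings. It depends only on the two correlation matrices. We write $Q_H$ and $Q^\circ_H$ for the values at any order consistent with $H$.

Let $U$ be the set of cone edges whose true parameters are unchanged, and let $\mu(U)$ be the dimension of its cycle space. The *core* $C$ is the union of the cycles of $U$, that is, $U$ without its bridges.

**Definition 2** (Reversible Edge). *For a set $W$ of cone edges, a covered edge $i\to j$ is $W$-reversible if one of the following holds.*

*(R1) $W$ contains $0i$, $0j$ and $ij$, and for each $k\in P$ it contains both or neither of $ki$ and $kj$.*

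*(R2) $W$ contains none of $0i$, $0j$, $ij$, and none of $ki$, $kj$ for $k\in P$.*

**Theorem 2.** *Every order $\pi$ satisfies $Q^\circ_\pi\ge|E|-\mu(U)$, with equality for causal orders. For $H$ Markov equivalent to $G$, the following are equivalent.*

*(i) $Q^\circ_H=Q^\circ_G$.*

*(ii) In suitable units, the parameters of $H$ agree across the domains on all of $U$.*

*(iii) $H$ is obtained from $G$ by successively reversing $C$-reversible edges.*

By (ii), the ties are not a weakness of the score. With Gaussian noises, a tied graph reproduces both observed distributions while keeping the same parameters fixed. By (iii), $G$ is the only minimizer in its class exactly when it has no $C$-reversible edge.

**Corollary 1.**

*(a) With common units, $Q_H=Q_G$ if and only if $H$ is obtained from $G$ by successively reversing $U$-reversible edges. Hence losing the units has exactly the same effect on the ties as changing the parameters on the bridges of $U$.*

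*(b) If the number of changed parameters is less than the minimum degree of the skeleton, nothing is lost.*

*(c) If all variances change and no coefficient does, then $Q^\circ_H=Q^\circ_G$ if and only if $H$ differs from $G$ only on bridges of the skeleton.*

**Remark 1.** With Gaussian noises, the correlations are determined by rank correlations [HD13]. The conclusions about $\Lambda_H$ and $Q^\circ$ therefore persist when each variable undergoes its own unknown strictly increasing distortion in each domain.

### 3.3 Computing a Structure

A cycle of the core can pass through many chain components. These components then cannot be oriented separately, as they are in [GKHZ18, Subsection 3.3], and the search becomes hard.

When only variances change, the difficulty comes from having many sources. The regression coefficient $\beta_{v|r}$ of $v$ on a source $r$ is a total effect, so it calibrates $v$ against $r$. Algorithm 1 combines this calibration with the regression invariance of [GSKZ17].

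> **Algorithm 1** Calibration from Sources
>
> **Input:** two covariance matrices and a bound $m$ on the number of sources.
>
> **For** each set $S$ of at most $m$ variables:
>
> 1. Rescale domain 2 so that $\beta_{v|r}$ agrees across domains for all $r\in S$ and all $v$. If this is impossible, skip $S$.
> 2. Repeatedly remove a variable whose coefficients on the other remaining variables agree across domains. Its parents are the variables with nonzero coefficients.
> 3. If all variables are removed, record the DAG.
>
> **Output:** a recorded DAG with the fewest edges.

**Theorem 3.** *(a) Suppose all variances change, no coefficient changes, and $G$ has at most $m$ sources. In $O(p^{m+4})$ arithmetic operations, Algorithm 1 returns a Markov equivalent DAG that agrees with $G$ on every edge lying on a cycle of the skeleton.*

*(b) Given a DAG and two rational covariance matrices generated by it, it is NP-hard to decide whether some Markov equivalent DAG has unchanged coefficients in some units. This holds even when the skeleton is a cycle.*

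Part (b) concerns worst-case inputs, without Assumption 1.

### 3.4 Evaluation on Exact Examples

**A triangle.** Take the complete DAG with order $123$ and all coefficients equal to $1$. Let the noise variances be $(1,1,2)$ in one domain and $(2,3,4)$ in the other. Whatever the units, the ratio (1) takes the following values.

| Order | 123 | 213 | 132 | 312 | 231 | 321 |
|---|---|---|---|---|---|---|
| Domain 1 | 1 | 1/2 | 2 | 2/7 | 3/2 | 3/7 |
| Domain 2 | 1 | 2/5 | 6 | 4/45 | 21/5 | 7/45 |

**A chain.** In $1\to2\to3$, let only $\sigma_2$ change. The core is the cycle $0,1,2,3$. The only covered edge is $1\to2$, and it satisfies neither (R1) nor (R2). Two correlation matrices therefore identify the chain.

**Three domains.** In the same chain, suppose that domains 1 and 2 share $\sigma_1,B_{12}$, domains 2 and 3 share $\sigma_2$, and domains 1 and 3 share $\sigma_3,B_{23}$. Nothing else is shared. Every pair has an empty core, so no pair orients an edge. However, $\Lambda$ has rank one, generated by the relation

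$$b_{12}^{(1)}b_{23}^{(1)}=b_{12}^{(2)}b_{23}^{(3)}.$$

Here $n(\lambda)=(1,0,-1)$, while $t$ takes three different values, so $1\to2$ is not admissible. By Theorem 1, the three domains identify the chain.

## 4 Conclusion

Common units are not needed to learn from changes. Between two domains, the usable invariances are those lying on cycles of the cone, and further domains can create invariants that no pair reveals. The results are at the population level and, apart from the hardness result, concern generic parameters. We give no finite-sample guarantees.

# Appendices

## A Proof of Lemma 1

Let $\ell$ be the array of logarithms of the absolute parameters of $H$. A rescaling adds $\phi_a(v)-\phi_a(u)$ to the entry of $u\to v$ in domain $a$, where $\phi_a$ is arbitrary subject to $\phi_a(0)=0$. The orthogonal complement of these increments consists of the arrays whose columns are circulations. The orthogonal complement of the arrays following $\Pi$ consists of those whose rows sum to zero on blocks.

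Suitable units exist exactly when $\ell$ is orthogonal to the intersection of the two complements. That intersection is a rational subspace, spanned by the extensions of the elements of $\Lambda(H,\Pi)$. This proves the first claim.

The second claim holds because a monomial in algebraically independent numbers has absolute value one only if all its exponents vanish. ∎

## B Proof of Theorem 1

Define

$$A=\{b\in(0,\infty)^{E\times d}:\ b^\lambda=1\text{ for all }\lambda\in\Lambda\}.$$

By Lemma 1, after taking logarithms, $A$ is the set of standardized coefficients of positive parameters following $\Pi^*$. Moreover, $b^\lambda\equiv1$ on $A$ exactly when $\lambda\in\Lambda$. Every row of every $\lambda\in\Lambda$ sums to zero. Hence $A$ contains the *diagonal*, where all domains coincide, and is closed under multiplying any row by a positive constant.

Each $(b^H_e)^2$ is a rational function over $\mathbb Q$ of $b=b^G$. It is nonzero by (3) below. So by Assumption 1, $\lambda\in\Lambda_H$ if and only if $(b^H)^{2\lambda}\equiv1$ on $A$ as a rational function.

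To compute $b^H$ in one domain, take unit noise variances in $G$. The precision matrix is then $\Theta=(I-B)(I-B)^\top$, where $B$ has entries $b_e$. Eliminate variables by Schur complements, in the reverse of an order consistent with $H$. If $\tilde\Theta$ is the current matrix when $w$ is reached, then

$$\sigma^H_w=\tilde\Theta_{ww}^{-1/2},\qquad b^H_{rw}=-\tilde\Theta_{rw}\,\sigma^H_r\sigma^H_w.\tag{2}$$

### B.1 Part (a)

Replace $b$ by $\varepsilon b$. Each elimination changes the remaining entries by $O(\varepsilon^2)$, so

$$b^H_e(\varepsilon b)=\varepsilon b_e+O(\varepsilon^2).\tag{3}$$

Let $\lambda\in\Lambda_H$, and let $s$ be the sum of its entries. For $b\in A$ we get $\varepsilon^{2s}b^{2\lambda}(1+O(\varepsilon))=1$. Thus $s=0$ and $b^\lambda\equiv1$ on $A$, so $\lambda\in\Lambda$.

### B.2 A Single Reversal

For any two DAGs $F,H$ in the class, write $F\rightsquigarrow H$ if $(b^H)^{2\lambda}\equiv1$ for every $\lambda\in\Lambda$ as $b^F$ ranges over $A$. By part (a), $\Lambda_H=\Lambda$ if and only if $G\rightsquigarrow H$.

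Let $F'$ arise from $F$ by reversing a covered edge $i\to j$. With $\Delta=\sigma_j^2+B_{ij}^2\sigma_i^2$, the only parameters that change are

$$\begin{gathered}\sigma_j'^2=\Delta,\qquad \sigma_i'^2=\sigma_i^2\sigma_j^2/\Delta,\qquad B'_{ji}=B_{ij}\sigma_i^2/\Delta,\\ B'_{kj}=B_{kj}+B_{ij}B_{ki},\qquad B'_{ki}=B_{ki}-B'_{ji}B'_{kj}\qquad(k\in P).\end{gathered}\tag{4}$$

Put $c=\sqrt{1+t^2}$. For $k\in P$, and for children $l\ne j$ of $i$ or of $j$, this gives

$$b'_{ki}=\frac{b_{ki}(1-x_k)}{c},\qquad b'_{kj}=\frac{b_{kj}(1+y_k)}{c},\qquad b'_{il}=\frac{b_{il}}{c},\qquad b'_{jl}=c\,b_{jl}.\tag{5}$$

All other standardized coefficients, including $t$, are unchanged. For $\lambda\in\Lambda$, it follows that $(b')^{2\lambda}=\Phi_\lambda$ on $A$, where

$$\Phi_\lambda=\prod_a\Big[(1+t_a^2)^{n(\lambda)_a}\prod_{k\in P}(1-x_{k,a})^{2\lambda_{ki,a}}(1+y_{k,a})^{2\lambda_{kj,a}}\Big]$$

and the subscript $a$ denotes the domain. If the edge is admissible, then $\Phi_\lambda\equiv1$.

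The map (5) is a diffeomorphism: it fixes $t$, rotates each pair $(b_{ki},b_{kj})$, and rescales the other coordinates. It preserves positivity near any diagonal point at which all $x_k<1$. For an admissible edge, it therefore maps a nonempty open subset of $A$ onto an open subset of $A$. A rational identity on such a subset holds throughout $A$. Consequently,

$$\text{if } i\to j \text{ is admissible, then}\quad F\rightsquigarrow H\iff F'\rightsquigarrow H.\tag{6}$$

Repeated use of (6), together with $H\rightsquigarrow H$, proves sufficiency in part (b).

### B.3 Necessity in Part (b)

Suppose $F\rightsquigarrow H$ and $F\ne H$. Call an edge *reversed* if its orientations in $F$ and $H$ differ. By (6) and induction, it suffices to find a reversed edge that is admissible in $F$.

**Choosing the edge** (as in [Chi95]). Fix an order consistent with $F$. Let $j$ be the first vertex with a reversed incoming edge, and let $i$ be the last tail of such an edge. No edge into $i$ is reversed.

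If $k\to i$ in $F$, then $k\to i\leftarrow j$ in $H$. This is not a v-structure of $F$, so $k$ is adjacent to $j$, and $k\to j$ in $F$ by acyclicity.

Conversely, let $k\to j$ in $F$ with $k\ne i$. Then $k$ is adjacent to $i$, since a reversed edge belongs to no v-structure. If $i\to k$ in $F$, then neither $ik$ nor $kj$ is reversed, and $H$ contains the cycle $i\to k\to j\to i$. Hence $k\to i$ in $F$.

Thus $i\to j$ is covered in $F$, and every $k\in P$ is a parent of $i$ in $H$.

**Weakening the other edges.** Keep $t$ and multiply every other row of $b=b^F$ by $\varepsilon$. This stays within $A$. Set $b_{uv}=0$ for nonadjacent pairs. For $k\notin\{i,j\}$, put $g_k=b_{ki}-t\,b_{kj}$ if $k\in P$, and $g_k=b_{ki}$ otherwise. For distinct $k,l\notin\{i,j\}$, up to $O(\varepsilon^2)$,

$$\begin{gathered}\Theta_{ii}=c^2,\qquad\Theta_{ij}=-t,\qquad\Theta_{jj}=\Theta_{kk}=1,\\ \Theta_{ki}=-\varepsilon g_k,\qquad\Theta_{kj}=-\varepsilon b_{kj},\qquad\Theta_{kl}=-\varepsilon b_{kl}.\end{gathered}$$

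The variable $i$ is eliminated before $j$. Up to $O(\varepsilon^2)$, its elimination changes the $(j,j)$ entry to $c^{-2}$, changes each remaining $(k,j)$ entry to $-\varepsilon(b_{kj}+tg_k/c^2)$, and changes nothing else. Every other elimination has an effect of order $\varepsilon^2$.

By (2), $\sigma^H_i\to1/c$, $\sigma^H_j\to c$, $\sigma^H_k\to1$, $b^H_{ij}\to t$ and $b^H_{kl}/\varepsilon\to b_{kl}$. Furthermore,

$$\frac{b^H_{ki}}{\varepsilon}\to\frac{g_k}{c},\qquad \frac{b^H_{kj}}{\varepsilon}\to\begin{cases}c\,b_{kj}+tg_k/c&\text{if $k$ precedes $i$ in the order of $H$,}\\ c\,b_{kj}&\text{otherwise.}\end{cases}$$

Let $K$ be the set of $k$ such that $j\to k$ in $F$ and $k\to i$ in $H$. The limits agree with (5), except that each edge $jk$ with $k\in K$ gains the factor $(1+t^2+y_k)/(1+t^2)$. The powers of $\varepsilon$ cancel in $(b^H)^{2\lambda}$, because the rows of $\lambda$ sum to zero. Hence, for every $\lambda\in\Lambda$,

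$$\Phi_\lambda\cdot\prod_{k\in K}\prod_a\left(\frac{1+t_a^2+y_{k,a}}{1+t_a^2}\right)^{2\lambda_{jk,a}}\equiv1\quad\text{on }A.\tag{7}$$

**Unique factorization.** The monomials on $A$ form the free abelian group $\mathbb Z^{E\times d}/\Lambda$, and distinct monomials are linearly independent functions. They therefore span a Laurent polynomial ring over $\mathbb R$, which has unique factorization.

For each fixed $a$, the $b^{(a)}_e$ are part of a basis of this group, since restriction to the diagonal gives a retraction onto the subgroup they generate. It follows that the expressions

$$1+t^2,\qquad 1-x_k,\quad 1+y_k\quad(k\in P),\qquad 1+t^2+y_k\quad(k\in K)$$

are irreducible in each domain. The first is an irreducible real quadratic. Each of the others has degree one in $b_{ki}$ or $b_{kj}$, with a unit as leading coefficient.

Suppose two of these factors differ by a unit. Restricting to the diagonal shows that they are the same expression, in domains $a$ and $a'$, and that the unit restricts to $1$. The terms of each expression remain distinct on the diagonal. Comparing constant terms therefore shows that the unit is $1$, and then the other corresponding terms coincide on $A$.

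In (7), the exponents of each class of equal factors must sum to zero. Factors $1+t_a^2+y_{k,a}$ in one class have the same $t_a$, so the whole product over $K$ equals $1$. This leaves $\Phi_\lambda\equiv1$. Applying unique factorization to $\Phi_\lambda$ gives (A1) and (A2), so $i\to j$ is admissible.

### B.4 Part (c)

Let $\tau$ negate the rows of the edges on which $G$ and $H$ differ. Then $\Lambda(H,\Pi^*)=\tau\Lambda$. By Lemma 1, suitable units exist exactly when $\tau\Lambda\subseteq\Lambda_H$. Since $\Lambda_H\subseteq\Lambda$ and $\tau$ is an involution, this is equivalent to $\tau\Lambda=\Lambda_H=\Lambda$. ∎

## C Proof of Theorem 2

For $d=2$, identify a pattern with its set $W$ of unchanged edges. The elements of $\Lambda(H,W)$ extend to the pairs $(z,-z)$, where $z$ is an integer circulation supported on $W$. This lattice has rank $\mu(W)$. In particular, $\Lambda=\Lambda(G,C)$ has rank $\mu(U)$.

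**Upper bound.** Suppose the parameters of $H$ agree on $C$ in some units. Enlarge $C$ to a connected spanning subgraph $W$ of the cone without creating new cycles, so that $|W|=p+\mu(U)$. By Lemma 1, the absolute parameters can be made to agree on $W$. The cone has $|E|+p$ edges, so $Q^\circ_H\le|E|-\mu(U)$. This applies to $G$, and to any $H$ satisfying (ii).

**Lower bound.** Let $\mathbb F$ be the field generated by the true parameters of domain 1. The ratios $b_e^{(2)}/b_e^{(1)}$ for $G$ are monomials in the ratios of the changed parameters, which are algebraically independent over $\mathbb F$. These monomials generate a group of rank $|E|-\mu(U)$. This rank is therefore the transcendence degree of $\mathbb F(b^{(2)})$ over $\mathbb F$.

A common rescaling does not affect the count, so keep domain 1 in its true units. Suppose that, after rescaling domain 2, only $q$ parameters differ in absolute value in the order $\pi$. The rescaled covariance matrix, and hence $b^{(2)}$, is then algebraic over an extension of $\mathbb F$ by $q$ numbers. Thus $q\ge|E|-\mu(U)$.

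The two bounds prove the first assertion and (ii)⇒(i).

**(i)⇒(iii).** Let $W$ be the set on which the absolute parameters of $H$ agree in optimal units. Then $|W|\le p+\mu(W)$. By Lemma 1 and Theorem 1(a),

$$Q^\circ_H\ \ge\ |E|-\mu(W)\ \ge\ |E|-\operatorname{rank}\Lambda_H\ \ge\ |E|-\mu(U).$$

Under (i), the lattices $\Lambda_H\subseteq\Lambda$ have equal rank. They are then equal, because $\Lambda_H$ contains $\lambda$ whenever it contains a nonzero multiple of $\lambda$. Theorem 1(b) now gives a sequence of admissible reversals, using only edges on which $G$ and $H$ differ.

Suppose the current DAG $F$ satisfies $\Lambda=\Lambda(F,C)$, and let $i\to j$ be the next edge in the sequence. Put $T=\{0i,0j,ij\}$. We have

$$t=\frac{B_{ij}\sigma_i}{\sigma_j},\qquad x_k=\frac{B_{ij}B_{kj}\sigma_i^2}{B_{ki}\sigma_j^2},\qquad y_k=\frac{B_{ij}B_{ki}}{B_{kj}}.$$

A nonzero vector $(r,-r)$ cancels on one of these monomials exactly when all the parameters in that monomial lie in $C$. Also, some $\lambda\in\Lambda$ has $\lambda_e\ne0$ exactly when $e\in C$. So (A1) says that $ki\in C$ forces $T\cup\{kj\}\subseteq C$, and that $kj\in C$ forces $ki\in C$.

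If $T\subseteq C$, this gives (R1). Otherwise, no $ki$ or $kj$ with $k\in P$ lies in $C$. Flow conservation at $i$ and $j$ then turns (A2) into

$$z_{0j}-z_{0i}+2z_{ij}=0\qquad\text{for every circulation $z$ on $C$.}$$

A cycle of $C$ that meets $T$ does so in a path of one or two edges. In each case the left side is $\pm1$ or $\pm2$. Hence $C\cap T=\emptyset$, which gives (R2).

Reversing the edge negates the row $ij$ of $\Lambda(F,C)$. Under (R2), that row is zero. Under (R1), it can be varied freely by adding circulations on $T$. The lattice is therefore unchanged, and the induction continues.

**(iii)⇒(ii).** By (4), after reversing a $W$-reversible edge, the new parameters on $W$ are functions of the old parameters on $W$. Thus the parameters of $H$ agree on $C$ in the true units.

Let $e$ be a bridge of $U$. Removing $e$ splits its component into two parts, at least one of which avoids $0$. Multiply the variables of that part, in domain 2, by a common nonzero number. A suitable choice makes the parameter on $e$ agree, and no other edge of $U$ is affected. Repeating this for every bridge proves (ii). ∎

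## D Proof of Corollary 1

(a) Give each variable a new child whose coefficient and noise variance are generic and unchanged. This produces Markov equivalent DAGs $G^+,H^+$ and an unchanged set $U^+$. Since $U^+$ is connected and spanning, Theorem 2 gives

$$Q_G=Q^\circ_{G^+}\le Q^\circ_{H^+}\le Q_H.$$

Every edge of $U$ lies on a cycle of $U^+$. If $Q_H=Q_G$, then Appendix C provides a sequence of reversals of original edges, each of which is $U$-reversible. Conversely, such a sequence preserves agreement on $U$ by (4), so $Q_H\le Q_G$.

(b) Let $\delta$ be the minimum degree. Any set of $r\ge1$ variables is joined to the rest of the cone by at least

$$r+r\max(0,\delta-r+1)\ge\delta+1$$

edges. After deleting fewer than $\delta$ edges, no bridge remains, so $C=U$.

(c) Here $C$ consists of the skeleton edges that are not bridges, so (R1) never holds. A covered bridge has $P=\emptyset$, so (R2) holds exactly for covered bridges. Finally, the choice of edges in B.3 reaches any Markov equivalent $H$ by reversing only covered edges on which it differs from $G$. ∎

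## E Proof of Theorem 3

(a) Let $S$ be the true set of sources. For $r\in S$, the coefficient $\beta_{v|r}$ is invariant in the true units, and it is nonzero exactly when $v$ descends from $r$. These pairs $(r,v)$ connect each component of the skeleton. Step 1 therefore restores common units up to one factor per component, and such factors do not affect coefficients.

In Step 2, a sink of the remaining graph passes the test. Let $v$ be any other remaining variable, and let $w$ be its last remaining child in a causal order. The coefficient of $w$ in the regression of $v$ is

$$\frac{B_{vw}\sigma_w^{-2}}{\sigma_v^{-2}+\sum_l B_{vl}^2\sigma_l^{-2}},$$

where $l$ ranges over the remaining children of $v$. This depends on $\sigma_v$, so it changes by Assumption 1. Hence $G$ is recorded.

Every recorded DAG generates the observed covariance matrices. Under faithfulness, such a DAG has at least $|E|$ edges, with equality only if it is Markov equivalent to $G$ [RU18]. The output is therefore Markov equivalent to $G$ and satisfies (ii) of Theorem 2, so Corollary 1(c) applies.

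For each of the $O(p^m)$ sets $S$, Step 1 is a graph traversal and Step 2 takes at most $p$ matrix inversions. This gives the stated cost.

(b) Given positive integers $n_1,\dots,n_s,M$, it is NP-complete to decide whether $\prod_{k\in I}n_k=M$ for some set $I$ [GJ79, problem SP14]. We may assume $s\ge2$. Take the DAG with edges

$$X_k\to Y_k\to Z_k\leftarrow X_{k+1},\qquad k\in\mathbb Z/s\mathbb Z.$$

Its skeleton is a cycle. Its equivalence class is obtained by reversing $X_k\to Y_k$ for $k$ in an arbitrary set $I$.

In domain 1, let all parameters equal $1$. In domain 2, change the noise variance of each $Y_k$ to $2n_k-1$, and change the coefficient of $Y_1\to Z_1$ to $1/M$. The coefficient of a reversed edge $Y_k\to X_k$ is then $1/2$ in domain 1 and $1/(2n_k)$ in domain 2.

Multiply the coefficients around the cycle $X_1,Y_1,Z_1,X_2,\dots$, inverting those traversed against their arrows. The ratio of this product in domain 2 to its value in domain 1 is $M^{-1}\prod_{k\in I}n_k$. All coefficients are positive, so by Lemma 1 they can be made to agree exactly when this ratio equals $1$. ∎
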